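# The Price of Anarchy of the Stochastic Knapsack Game: Private Inventories and Heterogeneous Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much revenue competition can destroy in the stochastic knapsack game, in which sellers with limited inventories accept or refuse a common stream of buyers. Inventories are private and independent, prices are independent over time, and buyers select sellers through hidden i.i.d. preference lists that are independent of the prices. Under any Markov chain selection rule, every Bayes–Nash equilibrium earns at least $1/24$ of the hindsight optimum, for every horizon and any number of sellers. The price of anarchy is $\Theta(K)$ for mixtures of $K$ Markov chain rules and $\Theta(\sqrt K)$ for rules with $K$ preference lists. For arbitrary list distributions on $N$ sellers it is $\Omega(\sqrt N)$ and $O(N^{2/3})$. The lower bounds already hold for perfect equilibria with known inventories and three i.i.d. price classes.

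## 1. Introduction

In the stochastic knapsack problem, a seller with a fixed stock receives price offers one at a time and must accept or refuse each before a deadline, see, e.g., [11, 14]. Lu [9] turned this problem into a game. Several sellers face the same buyers, each knows its rivals' inventories only in distribution, and all of them observe the sales. That paper lists several rules by which a buyer may select a seller, including a priority rule and a weighted rule, and stresses that the choice of rule matters. Its analysis covers the rule with static probabilities. Under that rule a refused buyer is lost, so one seller's decisions do not change another's demand.

Once refused buyers turn to rivals, the sellers do interact. Equilibria need not be unique, even for two sellers with one unit each [8], and with private inventories every sale is also a signal. We therefore ask what can be said about all equilibria at once. How much of the attainable revenue do they collect, and how does this depend on the selection rule?

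We consider every rule given by a random preference list that is hidden from the sellers and independent of the price. Prices are independent over time and inventories are independent across sellers. The benchmark is a planner who knows all inventories, prices and lists in advance. The largest possible ratio of the planner's revenue to the equilibrium revenue, called the price of anarchy, is as follows.

| Selection rules | Price of anarchy |
|---|---|
| One Markov chain (includes priority, weighted and logit rules) | at most $24$ |
| Mixtures of $K$ Markov chains | $\Theta(K)$ |
| At most $K$ preference lists | $\Theta(\sqrt K)$ |
| Arbitrary lists, at most $N$ sellers | $\Omega(\sqrt N)$ and $O(N^{2/3})$ |

The upper bounds involve no large-market limit. The lower bounds are attained by exact equilibria in which every threat is credible and only prices and sales are observed. In these equilibria, with high probability, nothing is sold for most of the horizon. The first three rows are tight up to constant factors. We do not close the gap in the last row.

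The main difficulty is that rivals react to a deviation, and the same stock can be used to threaten many different sellers. We bound the loss by how often stock can be reused in this way, and then construct markets in which it is reused to the greatest possible extent.

The closest earlier work is that of Ezra, Feldman and Kupfer [4], on agents who each select one reward. For uniform tie-breaking they show that every equilibrium earns half of the hindsight optimum, and they also treat a fixed priority order. They ask about non-uniform tie-breaking and about agents who select several rewards. Our first row covers both, with private capacities, although its constant is weaker than theirs in their setting. Gensbittel, Pizarro and Renault [8] describe the equilibrium payoffs of two single-unit players with i.i.d. rewards. In revenue management, Netessine and Shumsky [10] compare competitive and centralized booking limits for two airlines, and Gallego and Hu [7] study price competition through a differential game. Reactions to deviations are known to cause large losses in sequential auctions of heterogeneous items [6]. Those examples depend on the order in which the items are sold, whereas our buyers are i.i.d.

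Several tools are borrowed. Bounding an equilibrium by trial deviations is standard, see [12]. Our use of a threshold, under which a seller either sells out or stays available, follows [13, 4]. Enforcing behavior by selecting among equilibria near the end of a finite horizon is due to Benoît and Krishna [1]. The endgame we use for this purpose is a version of the two-player game in [8].

Sec. 2 describes the model. Sec. 3 reduces the efficiency question to a static inequality and proves that inequality. Sec. 4 states the main theorems and their implications, and Sec. 5 concludes. The lower bounds are proved in the Appendix.

## 2. Models and Preliminaries

### 2.1 Model Descriptions

There are $N$ sellers and $T$ periods. Seller $n$ starts with $C_n$ units and observes $C_n$ privately. The buyer of period $t$ offers a price $P_t\ge0$ for one unit. She has a *list* $L_t$, which is an ordered sequence of distinct sellers and may omit some of them. The lists have a common law $\mu$, the *selection rule*. All the variables $C_n,P_t,L_t$ are independent, have finite supports, and have commonly known laws. The prices need not be identically distributed.

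The sellers see $P_t$, but not $L_t$, and simultaneously accept or refuse. A seller without stock must refuse. The buyer purchases from the first accepting seller on her list, if there is one. The *public history* records the prices and who made each sale. Unsold stock is worthless, and each seller maximizes its expected revenue.

An *equilibrium* is a Bayes–Nash equilibrium, possibly mixed. One exists because the game is finite. When the inventories are deterministic, we call an equilibrium *perfect* if the strategies depend only on the public history and the current price, and form an equilibrium after every public history. Such a profile is also subgame perfect in the game in which all past decisions are observed.

Write $U$ for the total expected revenue of an equilibrium. Write $\mathrm{OPT}$ for the expected revenue of the best assignment made in hindsight, in which each buyer is assigned to at most one seller on her list and seller $n$ receives at most $C_n$ buyers. No centralized policy earns more than $\mathrm{OPT}$. The *price of anarchy* of a class of rules is the supremum of $\mathrm{OPT}/U$ over its instances with $\mathrm{OPT}>0$ and their equilibria.

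### 2.2 Selection Rules

For a set $A$ of sellers, let $\phi_n(A)$ be the probability that $n$ is the first member of $A$ on the list, with $\phi_n(A)=0$ for $n\notin A$. Let $w(A)=\sum_n\phi_n(A)$ be the probability that the list meets $A$. Clearly,
$$\phi_n(A)\ge\phi_n(A')\qquad\text{if } n\in A\subseteq A'. \tag{2.1}$$

A rule is *Markov* if the list records the sellers in the order of their first visits by a Markov chain whose states are the sellers and an absorbing exit state [3, 2]. All three rules mentioned in [9] are Markov:

- For static probabilities, the chain exits after visiting one seller.
- For the priority rule, it follows a fixed path.
- For the weighted rule, its states are drawn independently in proportion to the weights. Giving the exit state a weight yields the multinomial logit rule.

A mixture of $K$ Markov rules describes a market with $K$ buyer segments. A rule supported on $K$ lists is a rank-based choice model with $K$ buyer types, see, e.g., [5].

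## 3. A Static Formulation

Suppose that the sellers in $A$ accept, and that the sellers outside $A$ try to take buyers away from one seller $n\in A$. Their plan is a measure $\nu_n$ on the subsets of the complement $A^c$. Here $\nu_n(B)$ stands for the expected number of buyers at whose arrival exactly the outsiders in $B$ accept. If there are $q$ buyers in expectation and outsider $m$ has $c_m$ units, then
$$\sum_B\nu_n(B)=q,\qquad \sum_B\nu_n(B)\,\phi_m(A\cup B)\le c_m\quad(m\notin A). \tag{3.1}$$
Each target $n$ has its own plan, and every plan may use the entire stock.

We say that the rule has *blocking bounds* $(\delta,\Gamma)$ if, for all $A$, all $q,c_m\ge0$, and all measures $(\nu_n)_{n\in A}$ satisfying (3.1),
$$\Delta:=\sum_{n\in A}\sum_B\nu_n(B)\,[\phi_n(A)-\phi_n(A\cup B)]\le\delta\,q\,w(A)+\Gamma\sum_{m\notin A}c_m. \tag{3.2}$$

**Proposition 1.** *If the rule has blocking bounds $(\delta,\Gamma)$ with $\delta<1/4$, then every equilibrium satisfies*
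$$\mathrm{OPT}\le\Big(4+\frac{4+16\Gamma}{1-4\delta}\Big)U.$$

**Proof.** Let $v_n$ be the expected equilibrium revenue of seller $n$ given $C_n$, so that $U=\sum_n\mathsf E v_n$. Put $\lambda_n=4v_n/C_n$, with $\lambda_n=\infty$ if $C_n=0$. In the *trial of $n$*, seller $n$ accepts exactly the prices above $\lambda_n$ while its stock lasts, and the others keep their equilibrium strategies. Write $\mathsf P^n$ and $\mathsf E^n$ for this play.

Given $C_n$, the trial earns at most $v_n$ in expectation. If $C_n\ge1$ and the seller sells out, it earns more than $4v_n$. Hence
$$\mathsf P^n(n\text{ sells out}\mid C_n)\le\tfrac14\qquad\text{when }C_n\ge1. \tag{3.3}$$

*Step 1: the benchmark.* For $y\ge0$ define
$$A_y=\{n:\lambda_n\le y\},\qquad c(y)=\sum_{m\notin A_y}C_m,\qquad q(y)=\sum_t\mathsf P(P_t>y).$$
Then $\int_0^\infty\mathsf E c(y)\,dy=4U$. Revenue is the integral over $y$ of the number of sales at prices above $y$. In any assignment, at most $c(y)$ buyers go to sellers outside $A_y$, and every other assigned buyer has a list that meets $A_y$. Therefore
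$$\mathrm{OPT}\le4U+Z,\qquad\text{where } Z=\int_0^\infty q(y)\,\mathsf E w(A_y)\,dy. \tag{3.4}$$

*Step 2: uncertainty about the rivals.* Fix $y$, and write $A=A_y$ and $q=q(y)$. The events $\{n\in A\}$ are independent. Call a seller *exposed* on a list if it appears there and, with probability at least $1/2$, no seller ahead of it belongs to $A$. This is a deterministic property of the seller and the list. For $L\sim\mu$ independent of $A$, put
$$F_n=\mathsf P(n\text{ is exposed on }L),\qquad G_n=\mathsf P(n\text{ is exposed on }L\text{ and is the first member of }A\text{ on }L).$$
We claim that
$$G_n\ge\tfrac12\,\mathsf P(n\in A)F_n,\qquad \sum_nG_n\ge\tfrac12\,\mathsf E w(A). \tag{3.5}$$
The first inequality follows from independence. For the second, fix a list. Its exposed sellers form an initial segment. If this segment is the whole list, then the first member of $A$ is exposed whenever the list meets $A$. Otherwise, applying the definition to the first seller that is not exposed, the segment meets $A$ with probability above $1/2$. Averaging over lists proves the claim.

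*Step 3: sales in the trials.* In the trial of $n$, call period $t$ *favorable* if $P_t>y$, $n$ is exposed on $L_t$, and $n$ is the first member of $A$ on $L_t$. The expected number of favorable periods is $qG_n$. In such a period $P_t>\lambda_n$, so $n$ sells unless

1. it has already sold out, or
2. a seller outside $A$ that is ahead of it on $L_t$ accepts.

The event that $n\in A$ and $n$ has sold out before $t$ is independent of $(P_t,L_t)$. By (3.3) and (3.5), the expected number of favorable periods of the first kind is at most $qF_n\mathsf P(n\in A)/4\le qG_n/2$.

For the second kind, condition on the inventory vector $C$, which determines $A$. Let $B_t$ be the set of sellers outside $A$ that accept in period $t$. For $n\in A$ put
$$\nu_n(B)=\sum_t\mathsf P^n(P_t>y,\ B_t=B\mid C).$$
The list $L_t$ is independent of $C$, $P_t$ and the decisions of period $t$. So the conditional expected number of favorable periods of the second kind is at most $\sum_B\nu_n(B)[\phi_n(A)-\phi_n(A\cup B)]$.

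All accepting sellers lie in $A\cup B_t$. By (2.1), a seller $m\notin A$ sells in period $t$ with conditional probability at least $\phi_m(A\cup B_t)$. It sells at most $C_m$ units, so (3.1) holds with $c_m=C_m$.

Let $S_n(y)$ be the number of sales of $n$ at prices above $y$. Applying (3.2), averaging over $C$ and using (3.5), we obtain
$$\sum_n\mathsf E^nS_n(y)\ge\big(\tfrac14-\delta\big)q(y)\,\mathsf E w(A_y)-\Gamma\,\mathsf E c(y).$$
Now integrate over $y$. No trial is a profitable deviation, so $U\ge(\frac14-\delta)Z-4\Gamma U$. Together with (3.4), this proves the proposition. $\Box$

**Proposition 2.**

1. *A mixture of $K$ Markov rules has blocking bounds $(0,K)$.*
2. *A rule supported on $K$ lists has blocking bounds $(1/8,\,6\sqrt K)$.*
3. *Every rule on $N$ sellers has blocking bounds $(1/8,\,12N^{2/3})$.*

**Proof.** Write $c=\sum_{m\notin A}c_m$ and $w=w(A)$. We may assume $w>0$.

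*Validity of (1).* Write $\phi=\sum_{j=1}^K\phi^j$, with the mixture weights included in the $\phi^j$. Let $h^j_{mn}$ be the probability that chain $j$, started at $m$, first enters $A$ at $n$. By the strong Markov property at the first visit to $A\cup B$,
$$\phi^j_n(A)-\phi^j_n(A\cup B)=\sum_{m\in B}\phi^j_m(A\cup B)\,h^j_{mn}.$$
Since $\phi^j_m\le\phi_m$ and $\sum_nh^j_{mn}\le1$, (3.1) gives $\Delta\le\sum_{j,m,n}c_mh^j_{mn}\le Kc$.

*Preparation for (2) and (3).* Consider only the lists that meet $A$. The first member of $A$ on such a list is its *owner*. A set $B\subseteq A^c$ *blocks* the list if some member of $B$ is ahead of the owner. The first such member is the *taker*.

Let $f_n(B)=\phi_n(A)-\phi_n(A\cup B)$ be the mass of the lists owned by $n$ and blocked by $B$, and put $f=\sum_{n\in A}f_n$. The function $f$ is monotone and subadditive. Also $f(B)\le\sum_{m\in B}\phi_m(A\cup B)$, so $\sum_B\nu_n(B)f(B)\le c$ for each $n$.

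Fix $\theta>0$. Call $B$ *light* if $f(B)\le\theta$, and call a seller $m\notin A$ light if $\{m\}$ is light. The members of a light set are light. We use two observations.

- The sets that are not light have $\nu_n$-measure at most $c/\theta$. Since $f_n\le\phi_n(A)$, they contribute at most $wc/\theta$ to $\Delta$.
- Let $R_n\subseteq A^c$, $n\in A$, be sets such that no seller lies in more than $s$ of them. By (3.1), the blocked lists whose taker lies in the set $R_n$ of their owner $n$ contribute at most $\sum_n\sum_{m\in R_n}c_m\le sc$.

*Validity of (2).* The lists of mass below $w/(8K)$ contribute at most $qw/8$ in total, because each has only one owner. Let $R_n$ consist of the light sellers that block one of the remaining lists owned by $n$. A light seller blocks at most $8K\theta/w$ remaining lists, so it lies in at most that many $R_n$. When a light set blocks a remaining list owned by $n$, the taker is in $R_n$. Thus
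$$\Delta\le\frac{qw}8+c\Big(\frac w\theta+\frac{8K\theta}w\Big).$$
Taking $\theta=w/\sqrt{8K}$ proves (2).

*Validity of (3).* Put $r=2N^{1/3}$ and $\theta=wr/(16N)$. Let $S\subseteq A^c$ be maximal under inclusion subject to $f(S)\le w|S|/(16N)$. For every nonempty $B\subseteq A^c\setminus S$,
$$f(B)\ge f(S\cup B)-f(S)>\frac{w|B|}{16N}.$$
Hence a light set has fewer than $r$ members outside $S$.

Let $R_n$ consist of the light sellers $m$ with $f_n(\{m\})>w/(16Nr)$. A seller lies in at most $16Nr\theta/w=r^2$ of these sets. We split the contribution of the light sets according to the taker.

- Takers in $S$ contribute at most $qf(S)\le qw/16$.
- Takers in the owner's set $R_n$ contribute at most $r^2c$.
- For each $n$ and each light $B$, the other takers account for mass at most $r\cdot w/(16Nr)$. They contribute at most $qw/16$ in total.

Adding the sets that are not light gives $\Delta\le qw/8+c(16N/r+r^2)=qw/8+12N^{2/3}c$. $\Box$

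## 4. Efficiency of the Equilibria and its Implications in Revenue Management

Propositions 1 and 2 together prove the upper bounds.

**Theorem 3.** *In the model of Sec. 2, every equilibrium satisfies*

1. *$\mathrm{OPT}\le(8+16K)\,U$, if the rule is a mixture of $K$ Markov rules;*
2. *$\mathrm{OPT}\le(12+192\sqrt K)\,U$, if the rule is supported on $K$ lists;*
3. *$\mathrm{OPT}\le(12+384N^{2/3})\,U$, for every rule.*

For the lower bounds, let $U_{\rm all}\le\mathrm{OPT}$ be the expected revenue when every seller accepts every buyer while its stock lasts. The following theorem is proved in the Appendix.

**Theorem 4.** *For every integer $k\ge8$ there is an instance with deterministic inventories and i.i.d. prices taking three values that has a perfect equilibrium with*
$$U\le\frac{22}{k}\,U_{\rm all},\qquad U_{\rm all}>0.$$
*The instance can be chosen to satisfy either one of the following.*

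1. *The rule is a mixture of $k+2$ Markov rules.*
2. *Provided that $k-1$ is a prime power, there are at most $5k^2$ lists and at most $7k^2$ sellers.*

Letting $k-1$ run through the powers of two in (2), and comparing with Theorem 3, we obtain the orders of growth.

**Proposition 5.** *The price of anarchy is $\Theta(K)$ for mixtures of $K$ Markov rules and $\Theta(\sqrt K)$ for rules with at most $K$ lists. With at most $N$ sellers it is $\Omega(\sqrt N)$ and $O(N^{2/3})$. The same estimates hold if we allow only deterministic inventories, i.i.d. prices and perfect equilibria.*

**Remark.** In the first two classes, allowing private inventories, time-varying price laws and threats that are not credible changes the worst case by only a constant factor. Its growth comes from the heterogeneity of the buyers.

The case $K=1$ covers the selection rules proposed in [9].

**Proposition 6.** *In the model of Sec. 2, under the priority, weighted or multinomial logit rule, every equilibrium earns at least $\mathrm{OPT}/24$.*

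**Remark.** We have not optimized the constant. It cannot be below $2$, which is already the worst ratio for one seller with one unit and non-identical prices [13]. The proof uses very little rationality. It requires only that each seller, given its inventory, does at least as well as it would with any fixed price threshold.

**Remark.** Theorem 4 compares the equilibrium with $U_{\rm all}$. Strategic inventory control can therefore earn an arbitrarily small fraction of what the same sellers would earn with no control at all. In the construction, small sellers hold an $O(1/k)$ fraction of the market's demand in stock. By taking turns, they can shut any one large seller out of the market for most of the horizon. Each large seller is then unwilling to make the first sale, so the same stock deters all of them.

## 5. Conclusions

For independent inventories and prices and hidden i.i.d. lists, we have determined the order of the price of anarchy of the stochastic knapsack game, both in the number of Markov segments and in the number of preference lists. In terms of the number of sellers alone, the exponent lies between $1/2$ and $2/3$, and its value remains open. Our lower bounds concern the worst equilibrium and use price laws that depend on the horizon. They do not settle the behavior of the best equilibrium, or the exact order for mixtures of logit rules.

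## Appendix A. Proof of Theorem 4

### A.1 The market

A *design of order $k$* has $J$ *cells*, partitioned into *regions*, and $J$ *lines*, each a set of at least two cells. For every region $X$, the cells outside $X$ must admit a coloring with $k$ colors such that:

- **(D1)** A line that meets $X$ has exactly one cell in $X$. Its other cells share one color, called the color of the line.
- **(D2)** Each cell of $X$ lies on exactly one line of each color.

We use two designs.

*The grid.* The cells are the pairs $(i,z_{-i})$, where $1\le i\le k$ and $z_{-i}$ is a vector $z\in\{1,\dots,k\}^k$ with coordinate $i$ deleted. Each $z$ defines the line $\{(i,z_{-i}):1\le i\le k\}$, so $J=k^k$. Region $i$ consists of the cells with first entry $i$. For this region, give the cell $(i',z_{-i'})$, $i'\ne i$, the color $z_i$.

*The plane.* If $k-1$ is a prime power, take the points and lines of a projective plane of order $k-1$, so that $J=k^2-k+1$. Each point is a region. Color the other points by the $k$ lines through it.

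Fix one of these designs and put $\rho=1/(3J)$. Let $T=k\tau$, where $\tau$ is a sufficiently large integer. Asymptotic notation refers to $\tau\to\infty$, with constants that depend only on the design. There are three kinds of sellers.

- Each region has a *large seller* with $T$ units.
- Each cell has a *cell seller* and each line has a *line seller*. These $2J$ *small sellers* have $D=\lceil2\rho\tau\rceil+2$ units each.
- Each small seller $m$ has two *referees* $g_m,g'_m$, with one unit each.

Each cell has a list of probability $\rho$. It names the cell seller, then the sellers of the lines through the cell in a fixed order, and then the large seller of the cell's region. Each small seller $m$ has two *own lists*, $(g_m,g'_m,m)$ and $(g'_m,g_m,m)$, of probability $\rho/2$ each. The probabilities sum to one.

There are $5J$ lists and at most $7J$ sellers, which gives (2) for the plane. In the grid, the cell lists of one region share only their last seller, so they form one Markov rule with deterministic transitions. The lists $(g_m,g'_m,m)$ are pairwise disjoint and form another Markov rule, and so do the lists $(g'_m,g_m,m)$. This gives (1).

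Put $\omega=\rho T^{-1/4}$. The price is $H=T^{7/4}$ with probability $T^{-2}$, it is $M=\omega\tau$ with probability $T^{-3/2}$, and it is $1$ otherwise. Call $H$ and $M$ *rare*. By independence, the following estimates hold over the whole horizon.

- **(R1)** The expected number of rare prices is $O(T^{-1/2})$.
- **(R2)** The expected sum of the rare prices is $O(T^{3/4})$. That of the prices equal to $M$ is $O(T^{1/4})$.
- **(R3)** The expected sum of the rare prices preceded by at least two rare prices is $o(1)$. So is the expected sum of the prices $M$ preceded by at least one rare price.

Finally, let $T_1=T-7\tau$ and $T_2=T-3\tau$. We construct an equilibrium in which nothing is sold up to $T_1$ unless a rare price occurs.

### A.2 The referees

The referees of $m$ appear only on the own lists of $m$, and they are ahead of $m$. Their revenues therefore depend on no decisions but their own. Call the sum of the rare prices on these lists that neither referee takes the *overflow* to $m$.

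**Lemma A.1.** *The game of the two referees in the last $3\tau$ periods has two perfect equilibria $\sigma^+$ and $\sigma^-$ with the following properties.*

1. *They agree when at most one referee has stock.*
2. *In both, a referee with stock at the start has value above $M$, and price $1$ is refused except possibly in the last $\lceil3/\omega\rceil$ periods.*
3. *If both referees start with stock, the expected overflow under $\sigma^+$ exceeds that under $\sigma^-$ by an amount $\gamma=\Theta(T^{1/4})$.*

**Proof.** We use backward induction. Consider a period with price $p$ that is followed by $s$ more periods. Let $a_s$ be the continuation value of a referee who alone has stock. Such a referee accepts if and only if $p\ge a_s$.

Let $u_s,u'_s$ be the continuation values when both have stock, and condition on the buyer having one of their two lists. If the other referee refuses, accepting yields $p$ and refusing yields one's own continuation value. If the other accepts, accepting yields $(p+a_s)/2$ and refusing yields $a_s$. The following choices are therefore equilibria of the period.

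- If $p\ge a_s$, both accept.
- If $p<a_s$ and $p\le\min(u_s,u'_s)$, both refuse.
- In the remaining case, under $\sigma^-$ only the referee with the smaller continuation value accepts, with ties going to $g_m$. Under $\sigma^+$, which is symmetric, each accepts with the probability $x$ that solves $(1-x)(p-u_s)=x(a_s-p)/2$.

This defines $\sigma^\pm$ and gives property 1.

Accepting only $H$ guarantees a lone referee $H(1-(1-\rho T^{-2})^s)=\omega s-o(1)$. It guarantees half of this when both have stock, because the first buyer with price $H$ on their lists ranks either referee first with probability $1/2$. By (R2), the referees together earn at most $\omega s+O(T^{1/4})$. In both equilibria, therefore,
$$a_s=\omega s+O(T^{1/4}),\qquad u_s,u'_s=\omega s/2+O(T^{1/4}), \tag{A.1}$$
and all three values are at least $\omega s/2-o(1)$. This lower bound exceeds $M$ at $s=3\tau$, and it exceeds $1$ for $s\ge3/\omega$. Property 2 follows.

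The last $\lceil3/\omega\rceil$ periods carry $O(1)$ in expected rare prices. Before them, referees sell only at rare prices, and a referee with stock always accepts $H$. Let $r_s^\pm$ be the probability that two referees with stock both refuse $M$ when $s$ periods follow. By (R3), the expected overflow under $\sigma^\pm$ is
$$\rho T^{-3/2}M\sum_{s<3\tau}r_s^\pm+O(1).$$

By (A.1), apart from $O(\sqrt T)$ values of $s$ near $2\tau$, we have $r_s^-=0$ for $s<2\tau$ and $r_s^+=r_s^-=1$ for $s>2\tau$. For $3\tau/2\le s\le2\tau$, under $\sigma^+$ the referees either both refuse $M$ or randomize with
$$\frac x{1-x}=\frac{2(M-u_s)}{a_s-M}\le1+o(1).$$
So $r_s^+\ge1/5$ in this range. It follows that $\sum_s(r_s^+-r_s^-)=\Theta(T)$, which proves property 3. $\Box$

### A.3 The strategies

If the first sale of the game is made by a large seller in a period $t_0\le T_1$, call that seller the *offender*. Let $X$ be its region, and use the coloring for $X$. Give each period $t\in(t_0,T_2]$ the color $t\bmod k$, reading colors modulo $k$. In such a period the following sellers are *on duty*:

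- the sellers of the cells outside $X$ that have the period's color;
- the sellers of the lines that meet $X$ and have the period's color.

Nobody is on duty in any other period, or if there is no offender. A *violation* is a sale at price $1$, in a period up to $T_2$, by a small seller that is not on duty. When there is an offender, the *quota* is
$$Q=\big\lceil2\rho(T_2-t_0)/k-T^{2/3}\big\rceil\le D-2.$$

A small seller is *approved* if it commits no violation and at least one of the following holds:

- it is never on duty;
- it makes at least $Q$ sales at price $1$ while on duty;
- another small seller commits a violation.

Approval is determined by the public history up to $T_2$.

The referees of $m$ accept only $H$ up to $T_2$. Afterwards they play $\sigma^+$ if $m$ is approved and $\sigma^-$ otherwise. Whatever public strategies the large and small sellers use, no referee gains from a one-period deviation. After $T_2$ this is Lemma A.1. Up to $T_2$, a referee's decision matters only if accepting would get it selected. It then receives the price instead of its continuation value, and that value lies strictly between $M$ and $H$ by Lemma A.1 and (R2).

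We define the strategies of the large and small sellers by backward induction on public histories. At each history and price, choose a Nash equilibrium of their one-period game, given the referees' strategies and the continuation values. Choose the profile in which all of them refuse whenever it is an equilibrium. By the one-period deviation principle, the complete profile is a perfect equilibrium. It remains to bound its revenue.

### A.4 The small sellers

Call a history of length at most $T_2$ *calm* if all its prices equal $1$ and all its sales, if any, were made by large sellers after $T_1$.

**Lemma A.2.** *Consider a history of length $t\le T_2$ that consists of a calm history followed by one period with price $1$ in which no referee sells. For a small seller $m$, let $e_m=0$ if $m$ sold in period $t$, and let $e_m=1$ otherwise. Given this history, the expected total revenue of $m$ under the equilibrium continuation is*
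$$D+b_m(t)+\gamma e_m+O(1),$$
*where $b_m(t)$ depends only on $m$ and $t$. If $e_m=1$, then $m$ is approved with probability $1-O(T^{-1/4})$.*

**Proof.** Call a later buyer with a rare price *due* to $m$ if she belongs to the overflow to $m$, or if $m$ is a cell seller and she has the list of its cell. A due buyer purchases from $m$ whenever $m$ accepts.

The referees' sales up to $T_2$ do not depend on the other sellers. By Lemma A.1, for any behavior of the large and small sellers, the expected sum of the prices due to $m$ has the form
$$b_m(t)+\gamma\,\mathsf P(m\text{ is approved and both its referees have stock after period }T_2).$$
By (R1), this equals
$$b_m(t)+\gamma\,\mathsf P(m\text{ is approved})+o(1). \tag{A.2}$$

*Lower bound.* Let $m$ use the following strategy. It accepts every rare price. Up to $T_2$ it accepts price $1$ only while on duty, until it has met the quota. After $T_2$ it accepts price $1$ until its total number of sales at that price is $D-2$.

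Two units are reserved for rare prices. By (R3), $m$ collects all the prices due to it, up to $o(1)$ in expectation.

The number of buyers with price $1$ on the own lists of $m$, in the periods from $T_2+1$ to $T-\lceil3/\omega\rceil$, has mean $3\rho\tau-o(T)$. By Chebyshev's inequality it is at least $D$ with probability $1-O(1/T)$. The referees refuse these buyers. Using (R1) for the stock spent on rare prices, $m$ makes $D-O(1)$ sales at price $1$ in expectation.

Suppose now that $e_m=1$. Then $m$ commits no violation. Approval can fail only if there is an offender, $m$ has duties, and no other small seller commits a violation. Define the *target list* of $m$ as the list of its cell if $m$ is a cell seller, and as the list of its cell in $X$ if $m$ is a line seller. By (D2), when $m$ is on duty, no seller ahead of it on the target list is on duty. So in the absence of violations and rare prices, every buyer in its duty periods with an own list or the target list purchases from $m$ until the quota is met.

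Given the history up to $t_0$, the number of such buyers is binomial with mean $2\rho(T_2-t_0)/k+O(1)$. By Chebyshev's inequality it is at least $Q$ with probability $1-O(T^{-1/3})$. With (R1), $m$ is approved with probability $1-O(T^{-1/3})$.

Since $\gamma T^{-1/3}=o(1)$, in both cases $e_m=0$ and $e_m=1$ the equilibrium revenue of $m$ is at least
$$D+b_m(t)+\gamma e_m-O(1). \tag{A.3}$$

*Upper bound.* Let $\alpha_m$ be the equilibrium probability that $m$ is approved. A sale by $m$ in period $t$ is a violation, so $\alpha_m\le e_m$.

For a cell seller $m$, let $\ell_m$ be the expected sum of the rare prices on its cell's list that it does not take. All its rare sales are to buyers due to it. By (A.2), its revenue is at most
$$D+b_m(t)+\gamma\alpha_m-\ell_m+o(1).$$
Comparison with (A.3) gives $\ell_m=O(1)$ and $\gamma(e_m-\alpha_m)=O(1)$.

A line seller's rare sales are to buyers due to it or to buyers passed up by a cell seller. The latter are worth $O(1)$ in total, as just shown. Its revenue is therefore at most $D+b_m(t)+\gamma\alpha_m+O(1)$, and (A.3) again gives $\gamma(e_m-\alpha_m)=O(1)$. Both assertions follow. $\Box$

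As a consequence, *every small seller refuses price $1$ after a calm history of length less than $T_2$.* Its decision matters only if accepting would get it selected. This has positive probability, because of its own lists. In that event accepting gives $e_m=0$, and refusing gives $e_m=1$ whoever else sells. Since $\gamma\to\infty$, Lemma A.2 makes refusal strictly dominant in the one-period game.

### A.5 The large sellers

We show by backward induction on $t\le T_1$ that all sellers refuse price $1$ in period $t$ after a calm history. By the selection made in A.3, it suffices to show that a large seller $n$ prefers to refuse when everyone else does. Let $X$ be its region, and let $\beta=\rho|X|$ be the probability that $n$ is on a buyer's list.

*Suppose that $n$ sells in period $t$.* It becomes the offender, with $t_0=t$. By Lemma A.2, all small sellers are approved with probability $1-o(1)$. In that event there is no violation, so every small seller with duties meets the quota.

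Fix a color, and let $z$ be the number of cells outside $X$ with that color. By (D1) and (D2), exactly $z+|X|$ sellers are on duty in its periods. They appear only on their own lists, the lists of those $z$ cells, and the lists of the cells of $X$. These lists have total probability $2\rho(z+|X|)$. With probability $1-o(1)$, the number of buyers with these lists in the periods of that color is at most
$$(z+|X|)Q+O(T^{2/3}).$$
The sellers on duty serve at least $(z+|X|)Q$ of them.

Seller $n$ appears only on the lists of the cells of $X$. Summing over the colors, it makes $O(T^{2/3})$ sales in $(t,T_2]$ with probability $1-o(1)$. Adding the last $3\tau$ periods, the exceptional event and the rare prices, its expected revenue is at most $3\beta\tau+o(T)$.

*Suppose that $n$ refuses.* It may continue to refuse through $T_1$ and accept everything afterwards. If no rare price occurs, the induction hypothesis and A.4 show that the history stays calm through $T_2$. Seller $n$ then serves every buyer of its region in $(T_1,T_2]$. Its continuation value is therefore at least $4\beta\tau-o(T)$.

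For large $\tau$ refusal is strictly better, which completes the induction.

### A.6 The revenue

Unless a rare price occurs, nothing is sold up to $T_1$. By (R1) and (R2),
$$U\le7\tau+o(T).$$
If all sellers accept, every buyer with a cell list is served, because the large sellers have $T$ units. Thus $U_{\rm all}\ge T/3=k\tau/3$. For sufficiently large $\tau$ we obtain $U\le(22/k)\,U_{\rm all}$. $\Box$

## References

[1] J.-P. Benoît and V. Krishna. Finitely repeated games. *Econometrica*, 53(4):905–922, 1985.

[2] G. Berbeglia. Discrete choice models based on random walks. *Operations Research Letters*, 44(2):234–237, 2016.

[3] J. Blanchet, G. Gallego, and V. Goyal. A Markov chain approximation to choice modeling. *Operations Research*, 64(4):886–905, 2016.

[4] T. Ezra, M. Feldman, and R. Kupfer. Prophet inequality with competing agents. arXiv:2107.00357, 2021.

[5] V. F. Farias, S. Jagabathula, and D. Shah. A nonparametric approach to modeling choice with limited data. *Management Science*, 59(2):305–322, 2013.

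[6] M. Feldman, B. Lucier, and V. Syrgkanis. Limits of efficiency in sequential auctions. arXiv:1309.2529, 2013.

[7] G. Gallego and M. Hu. Dynamic pricing of perishable assets under competition. *Management Science*, 60(5):1241–1259, 2014.

[8] F. Gensbittel, D. Pizarro, and J. Renault. Competition and recall in selection problems. arXiv:2108.04501, 2021.

[9] Y. Lu. A stochastic knapsack game: Revenue management in competitions. arXiv:1909.04609, 2019.

[10] S. Netessine and R. A. Shumsky. Revenue management games: Horizontal and vertical competition. *Management Science*, 51(5):813–831, 2005.

[11] J. D. Papastavrou, S. Rajagopalan, and A. J. Kleywegt. The dynamic and stochastic knapsack problem with deadlines. *Management Science*, 42(12):1706–1718, 1996.

[12] T. Roughgarden, V. Syrgkanis, and É. Tardos. The price of anarchy in auctions. arXiv:1607.07684, 2016.

[13] E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability*, 12(4):1213–1216, 1984.

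[14] R. Van Slyke and Y. Young. Finite horizon stochastic knapsacks with applications to yield management. *Operations Research*, 48(1):155–172, 2000.
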